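# Sampling Width: Nearly Tight ETH Bounds for Inference Beyond Safe Plans

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SlimShot evaluates a constraint on a probabilistic database by sampling some relations and handling the others with a safe plan. On a domain of size $n$, a sampled relation of arity $a$ has $2^{n^a}$ possible worlds. We ask how far any algorithm can lower the exponent $a$.

We answer this for two classes of constraints, with no constants and no variable repeated inside an atom: self-join-free clauses, and the guarded constraints that arise from soft Markov Logic clauses with one weight per grounding. Each has a computable integer $k$, its *sampling width*. Exact inference takes time $2^{O(n^k)}$, up to polynomial factors. For $k\ge1$, time $2^{o((n/\log n)^k)}$ is impossible under the Exponential Time Hypothesis (ETH). Under randomized ETH, the lower bound also holds for estimating a marginal within $\pm1/4$ in two cases: guarded constraints closed under sign changes, and transitivity, with $k=2$. Outside the two classes, we exhibit a constraint whose exponent is $3/2$ under ETH.

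## 1. INTRODUCTION

A knowledge base with uncertain facts and soft rules can be represented as a tuple-independent database conditioned on a universal constraint $\Gamma$. A few constraints are safe, and can be evaluated in polynomial time. For the others, Gribkoff and Suciu [9] proposed SlimShot, which picks a set of relations such that $\Gamma$ is safe once they are fixed, and samples only those. They point out that this gains nothing for transitivity, whose only relation must be sampled in full. They suggest partitioning the database as a possible remedy.

This raises a quantitative question. If the sampled relations have arity at most $a$, then enumerating all samples takes time $2^{O(n^a)}$. Is $a$ the right exponent? For a domain of a few hundred constants, $2^n$ and $2^{n^2}$ are very different search spaces, but #P-hardness does not tell them apart.

We determine the right exponent for self-join-free clauses, and for the constraints that SlimShot obtains from soft clauses, when all tuple probabilities are part of the input. It is always an integer, and it can be arbitrarily smaller than SlimShot's. To find it, glue copies of the clauses into a chain, and count how many values can be carried from one end to the other without staying in the same variable. If at most $k$ values can be carried, inference never needs to branch on more than $O(n^k)$ choices at once. If $k$ values can be carried, the chain acts as a cable with about $n^k$ independent wires, and we route a hard instance through such cables.

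The closest results are the dichotomies of Dalvi and Suciu for self-join-free queries [4] and unions of conjunctive queries [5], and the one of Gribkoff, Van den Broeck and Suciu for a two-variable class with negation [10]. They separate polynomial time from #P-hardness, and do not grade the hard cases. Beame et al. [1] prove unconditional bounds such as $2^{\Omega(\sqrt n)}$, but only for algorithms that produce decision-DNNFs. For symmetric inputs, Taghipour et al. [20] give width-based upper bounds, and Jaeger [12] conditionally excludes polynomial time. To our knowledge, no earlier work determines the exponent of $n$ for either of our classes.

We borrow several techniques. Our algorithms use recursive conditioning [6] and the uncrossing argument behind Gomory–Hu trees [7]. Kowalik and Socała [15] packed $n^2$ Boolean variables into $n$ vertices to obtain an ETH bound for list edge coloring. Curticapean et al. [3] use Beneš networks in ETH reductions, and our Lemma 4.1 follows them. Routing networks over finite fields are familiar from proof systems [18]. The new ingredients are the width, the algorithms' analysis in terms of it, and the construction of cables from an arbitrary constraint in either class.

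Our results are the following.

- We define the sampling width $k$, and evaluate guarded and self-join-free constraints in time $2^{O(n^k)}$, up to polynomial factors. Section 3.
- For each such constraint with $k\geq 1$, we show that under ETH the exponent $k$ is optimal for exact inference. Section 4.
- Under randomized ETH, we show that approximation does not lower the exponent for guarded constraints closed under sign changes, or for transitivity. Hence no way of partitioning the database brings transitivity down to time $2^{O(n^{2-\varepsilon})}$. We also give a constraint with exponent $3/2$. Section 5.

## 2. BACKGROUND

A *clause* is a universally quantified disjunction of literals, and a *constraint* is a conjunction of clauses. Throughout, atoms contain no constants, no atom repeats a variable, and no clause contains the same atom twice, with either sign. We write $\mathrm{var}(A)$ for the variables of an atom $A$, and $|A|$ for its arity. The constraint is fixed, and hidden constants depend on it.

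### 2.1 Probabilistic Databases

The input is a domain of size $n$ and a rational probability for each ground tuple. Tuples are independent. We denote by $L\ge n$ the length of the input in bits.

When $\mathbf P(\Gamma)>0$, computing $\mathbf P(\Gamma)$ and computing marginals $\mathbf P(t\mid\Gamma)$ of tuples $t$ reduce to each other on the same domain. A marginal is obtained from two values of the first kind. Conversely, fixing tuples one at a time with the help of marginals produces a model $\omega$ together with $\mathbf P(\omega\mid\Gamma)$, and $\mathbf P(\Gamma)=\mathbf P(\omega)/\mathbf P(\omega\mid\Gamma)$.

A relation name is *private* if it occurs exactly once in $\Gamma$. We call $\Gamma$ *self-join-free* if it is a single clause whose relation names are all private. Up to complementing relations, these are the negations of self-join-free conjunctive queries.

### 2.2 Markov Logic Networks

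We call $\Gamma$ *guarded* if each clause has a designated atom, its *guard*, that has a private name and contains all variables of the clause. SlimShot translates a soft clause $\Delta(\mathbf x)$ into $\neg F(\mathbf x)\vee\Delta(\mathbf x)$ with $F$ new [9, Eq. (5)], so it produces guarded constraints. We allow arbitrary probabilities on $F$, which means that each grounding of a rule has its own weight.

A guarded constraint is *sign-complete* if, with each clause, it contains every variant obtained by changing signs of non-guard atoms, each variant with its own guard. These constraints describe relational factor graphs in which every ground factor has an arbitrary table.

### 2.3 ETH and Routing Networks

Let $\alpha(G)$ be the size of a largest independent set of $G$. A graph is *subcubic* if its degrees are at most 3.

**Fact 2.1** [11, 13, 8]. *Under ETH, $\alpha(G)$ cannot be computed in time $2^{o(N)}$ on subcubic graphs with $N$ vertices. Under randomized ETH, the same holds for bounded-error randomized algorithms. Counting the independent sets of subcubic graphs is #P-hard.*

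Let $\Omega$ be an $m$-dimensional vector space over $\mathbb F_2$. A *base* is a loopless directed multigraph $H$ whose arcs $e$ carry labels $g_e\in\Omega$. Its *lift* has vertex set $V(H)\times\Omega$. For each arc $e=(u,u')$ and each $f\in\Omega$, the lift has an edge $(e,f)$ joining $(u,f)$ to $(u',f+g_e)$.

The *Beneš base* has vertices $0,\dots,2m$ and two arcs from $i-1$ to $i$, labelled $0$ and $b_i$. Here $b_1,\dots,b_m$ is a basis of $\Omega$, and $b_{2m+1-i}=b_i$.

**Fact 2.2** [2, 16]. *For every permutation $\pi$ of $\Omega$, the lift of the Beneš base contains vertex-disjoint paths of length $2m$ from $(0,f)$ to $(2m,\pi(f))$, one for each $f\in\Omega$. They can be found in time polynomial in $|\Omega|$.*

## 3. SAMPLING WIDTH

### 3.1 Chains

The *graph* of a clause $C$ has the variables as vertices, and joins two variables when they occur in a common atom. For atoms $A,B$ of $C$, let $\kappa_C(A,B)$ be the largest number of vertex-disjoint paths from $\mathrm{var}(A)$ to $\mathrm{var}(B)$. One-vertex paths are allowed, so $\kappa_C(A,B)=|B|$ when $\mathrm{var}(B)\subseteq\mathrm{var}(A)$. In a guarded clause, $\kappa_C(A,B)=\min(|A|,|B|)$.

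Since $\mathrm{var}(B)$ is a clique, a set that separates $A$ from $D$ also separates $A$ from $B$ or $B$ from $D$. Menger's theorem therefore gives

$$\kappa_C(A,D)\ge\min\big(\kappa_C(A,B),\kappa_C(B,D)\big).\tag{1}$$

**Definition 3.1.** *A chain is a sequence $A_0,C_1,A_1,\dots,C_\ell,A_\ell$, with $\ell\ge1$. Each $C_j$ is a clause of $\Gamma$ with its variables injectively renamed, and the links $A_{j-1},A_j$ are atoms of $C_j$, with either sign. It is a $d$-chain if*

1. *$\kappa_{C_j}(A_{j-1},A_j)\ge d$ for every $j$, and*
2. *no atom of arity less than $d$ occurs in the chain with both signs.*

*Its value is $d-|\mathrm{var}(A_0)\cap\mathrm{var}(A_\ell)|$. The sampling width $\mathrm{sw}(\Gamma)$ is the largest value of a $d$-chain, over all $d\geq 0$.*

The chain $A,C,A$ with $d=|A|$ shows that $\mathrm{sw}(\Gamma)\ge0$.

A chain is *free* if every variable that occurs in $C_i$ and $C_j$, $i<j$, occurs in all of $A_i,\dots,A_{j-1}$. Gluing fresh copies of the clauses along the links turns any $d$-chain into a free $d$-chain of at least the same value.

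To extend a free chain, it suffices to remember the last link, which of its variables come from $A_0$, and the literals of arity less than $d$ seen so far on its variables. This is finitely many states, so $\mathrm{sw}(\Gamma)$ is computable. For self-join-free clauses there is a formula.

**Proposition 3.2.** *If $C$ is self-join-free, then*

$$\mathrm{sw}(C)=\max_{\mathcal S}\Big(\min_{A,B\in\mathcal S}\kappa_C(A,B)-\Big|\bigcap_{A\in\mathcal S}\mathrm{var}(A)\Big|\Big),\tag{2}$$

*where $\mathcal S$ ranges over the nonempty sets of atoms of $C$.*

*Proof.* No atom can occur with both signs. Take a free chain whose links are copies of the atoms in $\mathcal S$. Gluing identifies only copies of the same variable of $C$, so its ends share exactly the variables common to $\mathcal S$. By (1), it is a $d$-chain if and only if $\kappa_C\ge d$ on all pairs from $\mathcal S$. ∎

Our main result is:

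**Theorem 3.3.** *Let $\Gamma$ be guarded or self-join-free, and let $k=\mathrm{sw}(\Gamma)$.*

1. *$\mathbf P(\Gamma)$ can be computed in time $2^{O(n^k)}L^{O(1)}$, which is polynomial when $k=0$.*
2. *If $k\ge1$, computing $\mathbf P(\Gamma)$ is #P-hard, and under ETH it cannot be done in time $2^{o((n/\log n)^k)}L^{O(1)}$.*

**Example 3.4.** The clause $R(\mathbf x)\vee S(\mathbf x,\mathbf y)\vee T(\mathbf y)$ with $|\mathbf x|=|\mathbf y|=k$ has width $k$, so every level occurs. A cycle of at least three distinct binary relations has width 2. A path of at least three has width 1, although SlimShot must sample a binary relation. The clause $R(x,\mathbf z)\vee S(x,y,\mathbf z)\vee T(y,\mathbf z)$ has width 1, while SlimShot must sample a relation of arity at least $|\mathbf z|+1$.

**Example 3.5.** The translated Smokers network of [9] has width 1, matching SlimShot's choice to sample a unary relation. Signs matter. With $U$ nullary,

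$$\big(F_1(x,y)\vee U\vee R(x)\vee S(x,y)\big)\wedge\big(F_2(x,y)\vee\neg U\vee S(x,y)\vee T(y)\big)$$

has width 0, and it has width 1 once the negation is removed.

We prove part 1 of the theorem now, and part 2 in Section 4.

### 3.2 Evaluating Guarded Constraints

The procedure $\mathrm{Eval}(\Phi,d)$ receives a set $\Phi$ of ground clauses in which all tuples of arity less than $d$ have been assigned, making their literals false. We start with all ground clauses and $d=0$.

If $d$ exceeds the largest arity, return 1 when $\Phi$ is empty and 0 otherwise. If not, call two clauses adjacent when they share a tuple of arity at least $d$. The connected components are independent, so we multiply their probabilities. For each component, sum over the assignments to its tuples of arity $d$. Each term is the probability of the assignment times $\mathrm{Eval}(\Phi',d+1)$, where $\Phi'$ contains the clauses of the component that are not yet satisfied.

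The recursion has constant depth. So it suffices to show that a component has $O(n^k)$ tuples of arity $d$.

Fix one such tuple $t_0$, and let $t$ be another. They are joined by a sequence $t_0,c_1,t_1,\dots,c_\ell,t_\ell=t$ of clauses of $\Phi$ and tuples of arity at least $d$. Glue the corresponding clauses of $\Gamma$ into a free chain, along atoms that are grounded to the $t_j$. One substitution maps this chain onto the sequence.

Condition 1 of Definition 3.1 holds because the clauses are guarded. Condition 2 holds because all ground literals of arity less than $d$ in $\Phi$ are false. Hence $A_0$ and $A_\ell$ share at least $d-k$ variables. So at least $d-k$ entries of $t$ are constants of $t_0$, which leaves $O(n^k)$ possibilities for $t$. ∎

Adding guards whose literals are always false does not change a constraint. This algorithm therefore applies to every constraint, with $k$ the width of its guarded version.

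### 3.3 Evaluating Self-Join-Free Clauses

We prove a stronger statement. Let $\mathcal R$ be a set of atoms of $C$, and suppose the other relations are deterministic. If the expression in (2) is at most $k$ for all nonempty $\mathcal S\subseteq\mathcal R$, then $\mathbf P(C)$ can be computed in time $2^{O(n^k)}L^{O(1)}$. We use induction on $|\mathcal R|$, and then on the number of variables. The case $\mathcal R=\emptyset$ is ordinary query evaluation.

**A common variable.** If $x$ occurs in all atoms of $\mathcal R$, then $\mathbf P(C)=\prod_a\mathbf P(C[a/x])$. Removing $x$ lowers both terms in (2) by one, so the hypothesis is preserved.

**No common variable.** If $|\mathcal R|=1$, its atom is nullary, and we branch on it. Otherwise choose distinct $A,B\in\mathcal R$ minimizing $\kappa_C(A,B)$. Taking $\mathcal S=\mathcal R$ shows that $\kappa_C(A,B)\le k$.

For a set $U$ of atoms, let $b(U)$ count the variables that occur both inside and outside $U$. The function $b$ is symmetric and submodular. By Menger's theorem, $\kappa_C$ of two distinct atoms is the minimum of $b$ over the sets containing exactly one of them.

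Choose $U$ with $A\in U$, $B\notin U$ and $b(U)=\kappa_C(A,B)$. Write $C=C'\vee C''$, where $C'$ consists of the literals from $U$, and let $\mathbf x$ list the at most $k$ shared variables. Apply inclusion/exclusion at every value of $\mathbf x$, and use the independence of the two sides:

$$\mathbf P(C)=\sum_{D'\cup D''=[n]^{|\mathbf x|}}(-1)^{|D'\cap D''|}\;\mathbf P\big(\neg D'(\mathbf x)\vee C'\big)\,\mathbf P\big(\neg D''(\mathbf x)\vee C''\big).$$

Here $D',D''$ are deterministic relations. There are at most $3^{n^k}$ terms, and each new clause has fewer atoms from $\mathcal R$.

It remains to check that the new atom does not raise $\kappa$. Let $A_1\neq A_2$ lie in $\mathcal R\cap U$, and let $W$ contain exactly one of them, with $b(W)=\kappa_C(A_1,A_2)$. After complementing $W$ if necessary, $B\notin W$. Then $b(U\cup W)\ge b(U)$ by the choice of $U$, so submodularity gives $b(U\cap W)\le b(W)$. The set $U\cap W$ contains exactly one of $A_1,A_2$, and has the same value of $b$ in $\neg D'\vee C'$ as in $C$. So $\kappa(A_1,A_2)$ has not increased. The other side is symmetric. ∎

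## 4. THE LOWER BOUND

Fix a guarded or self-join-free $\Gamma$ with $k=\mathrm{sw}(\Gamma)\ge1$, and a subcubic graph $G$ with $N$ vertices. Let $q$ be the least power of two with $q^k\ge N$. We may assume that $q$ exceeds any given constant. Let $\Omega$ be the space of polynomials of degree less than $k$ over $\mathbb F_q$. Its dimension over $\mathbb F_2$ is $m=O(\log N)$.

The plan is to embed $G$ in the lift of a base with $O(\log N)$ arcs, and then to implement each arc using only $O(q)$ constants.

### 4.1 Routing

**Lemma 4.1.** *In polynomial time, we can find a base with $O(m)$ vertices and arcs whose lift contains a subdivision of $G$.*

*Proof.* Identify $V(G)$ with a subset of $\Omega$, and greedily split $E(G)$ into five matchings. Take one Beneš base for each matching, and merge the first and last vertices of all five into one central vertex. In each, route the involution defined by the matching, and keep one path per matched pair. The paths are internally disjoint and join the right vertices. ∎

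Replacing an arc labelled $g$ by two consecutive arcs labelled $0$ and $g$ subdivides every edge above it.

### 4.2 A Shortest Chain

Among all $d$-chains of value $k$, for any $d$, choose one with the fewest clauses, and make it free. Let $Z=\mathrm{var}(A_0)\cap\mathrm{var}(A_\ell)$, so that $|Z|=d-k$. Call an atom *large* if its arity is at least $d$.

**Lemma 4.2.** *A large atom occurs in at most two clauses of the chain, and these are consecutive. If all its variables lie in $A_0$, it occurs only in $C_1$. If they all lie in $A_\ell$, it occurs only in $C_\ell$.*

*Proof.* Suppose a large atom $D$ occurs in $C_i$ and $C_j$, with $j>i+1$. By freeness, its variables lie in $A_i$ and in $A_{j-1}$. By (1), $\kappa_{C_i}(A_{i-1},D)\ge d$ and $\kappa_{C_j}(D,A_j)\ge d$. We can then skip the clauses in between, which contradicts minimality.

Suppose $\mathrm{var}(D)\subseteq\mathrm{var}(A_0)$ and $D$ occurs in $C_j$, with $j>1$. Again its variables lie in $A_{j-1}$. So $D,C_j,A_j,\dots,A_\ell$ is a shorter $d$-chain, and its ends share only variables of $Z$. The last claim is symmetric. ∎

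**Random and fixed atoms.** Let $S_0=\{A_0\}$ and $S_\ell=\{A_\ell\}$. For $0<j<\ell$, let $S_j$ be the set of atoms that occur with opposite signs in $C_j$ and $C_{j+1}$. If there are none, let $S_j=\{A_j\}$. Call the atoms in these sets *random*, and the other atoms of the chain *fixed*.

Random atoms are large, and the variables of an atom in $S_j$ lie in $A_j$. Lemma 4.2 implies the following.

- The sets $S_j$ are disjoint, and the random atoms of $C_j$ are exactly $S_{j-1}\cup S_j$.
- Each fixed atom has only one sign in the chain.
- For $0<j<\ell$, each atom of $S_j$ has a variable outside $A_0$ and a variable outside $A_\ell$.

**Colors.** In each $C_j$, choose $k$ disjoint paths from $A_{j-1}$ to $A_j$ that avoid $Z$. They exist because $\kappa\ge d=k+|Z|$. Shorten them so that each meets $A_{j-1}$ only at its first vertex and $A_j$ only at its last.

We assign a color $c_v\in\mathbb F_q$ to every variable $v$ of the chain. Give the variables of $A_0$ distinct colors. Then, for $j=1,\dots,\ell$, give every vertex of a chosen path in $C_j$ the color of the path's first vertex, and give each other new variable an unused color.

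By induction, the variables of each $A_j$ have distinct colors. Indeed, a new variable of $A_j$ either has an unused color, or inherits the color of its own variable of $A_{j-1}$ outside $A_j$. Consequently, every random atom has at least $k$ variables outside $Z$, with distinct colors.

### 4.3 The Database

Let $H$ be a base, and let $G'$ be a subgraph of its lift. For an arc $e$, an end $u$ of $e$, and $f\in\Omega$, put $f_u=f$ if $u$ is the tail and $f_u=f+g_e$ if $u$ is the head. Define a substitution on the variables of the chain by

$$\theta_{u,e,f}(v)=\begin{cases}v&v\in Z,\\ (v,u,f_u(c_v))&v\in\mathrm{var}(A_0)\setminus Z,\\ (v,e,f(c_v))&v\in\mathrm{var}(A_\ell)\setminus Z,\\ (v,u,e,f(c_v))&\text{otherwise.}\end{cases}$$

The possible images form the domain, whose size is $O\big(q\,(|V(H)|+|E(H)|)\big)$.

The *intended* ground clauses are the $\theta_{u,e,f}(C_j)$ with $(e,f)$ an edge of $G'$. A tuple is *produced* if it occurs in an intended clause. Each constant records its chain variable, so a produced tuple comes from a unique atom of the chain.

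A polynomial in $\Omega$ is determined by its values at $k$ colors. We therefore have three one-to-one correspondences:

- images of $A_0$ correspond to vertices $(u,f_u)$;
- images of $A_\ell$ correspond to edges $(e,f)$;
- images of an atom in $S_j$, $0<j<\ell$, correspond to triples $(u,e,f)$.

Each edge of $G'$ thus becomes two copies of the chain, which start at its two endpoints and meet at $A_\ell$.

We now assign probabilities. At each vertex $z$ of $G'$, the literal of $A_0$ is true with a probability $p_z$ that we choose later. The other produced images of random atoms have probability $1/2$. Produced images of fixed atoms are set so that their literals are false. An unproduced tuple of a private relation is set so that its literal is true. All remaining tuples are absent.

The main difficulty is that $\Gamma$ also has groundings that mix tuples from different copies.

**Lemma 4.3.** *On this database, $\Gamma$ is equivalent to the conjunction of the intended ground clauses.*

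*Proof.* Suppose $\Gamma$ is guarded. If the guard tuple of a ground clause is unproduced, the clause is true. If it is produced, the clause is intended, because the guard tuple determines the grounding.

Now suppose $\Gamma$ is a self-join-free clause $C$. Here $S_j=\{A_j\}$ for all $j$. Let $B_j$ be the atom of $C$ of which $A_j$ is a copy.

For each $i$, some variable of $C$ lies in all $B_h$ with $h\ne i$, but not in $B_i$. For $\ell=1$, this follows from $|B_0|,|B_1|\ge d>|Z|$. For $\ell\ge2$, if there were no such variable, omitting $B_i$ would give a shorter $d$-chain of the same value, as in Proposition 3.2.

Let $\eta$ be a grounding of $C$. We may assume that all its tuples are produced, since otherwise $\eta(C)$ is true. We show that $\eta(C)$ contains both random literals of some intended clause, and so is implied by it.

A *slot* is a triple $s=(u,e,j)$, where $u$ is an end of $e$ and $1\le j\le\ell$ is its *level*. For each atom $D$ of $C$, choose a slot $s(D)=(u,e,j)$ such that $\eta(D)$ occurs in an intended clause $\theta_{u,e,f}(C_j)$. For $0\le i\le\ell$, define $\pi_i(u,e,j)=u$ if $j\le i$, and $\pi_i(u,e,j)=e$ if $j>i$. We claim:

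$$D,D'\text{ share a variable outside }B_i\ \Longrightarrow\ \pi_i(s(D))=\pi_i(s(D')).\tag{3}$$

The constant given to the shared variable records a chain variable $v$ outside $A_i$, which occurs at both levels. By freeness, the two levels are both at most $i$, or both greater than $i$. In the first case $v$ is not in $A_\ell$, so the constant records $u$. In the second case $v$ is not in $A_0$, so the constant records $e$. This proves (3).

By (3), $\Pi_i:=\pi_i(s(B_h))$ is the same for all $h\ne i$.

Next, view a chosen path of $C_j$ as a path in $C$. If it has at least one edge, let $D_1,\dots,D_r$ be atoms containing its successive edges. Its first vertex is outside $B_j$, its last vertex is outside $B_{j-1}$, and its inner vertices are outside both. Applying (3) along the path, from each end, gives

$$\pi_{j-1}(s(D_h))=\Pi_{j-1},\qquad\pi_j(s(D_h))=\Pi_j\qquad(1\le h\le r).\tag{4}$$

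*There is a slot $s=(u,e,j)$ with $\pi_i(s)=\Pi_i$ for all $i$.* If $\ell=1$, the chosen paths avoid $\mathrm{var}(A_0)\cap\mathrm{var}(A_1)$, so they have edges, and (4) supplies $s$. If $\ell\ge2$, any two of the required equalities hold for the slot of a third atom $B_h$. It follows that the vertex $u=\Pi_\ell$ is an end of the arc $e=\Pi_0$, that every $\Pi_i$ is $e$ or $u$, and that all the $e$'s precede all the $u$'s. Take $j$ to be the first index with $\Pi_j=u$.

The slot $s(B_j)$ agrees with $s$ on every $\pi_i$ with $i\neq j$. So it has arc $e$ and level $j$ or $j+1$, and it has vertex $u$ unless $j=\ell$. Since images of $A_\ell$ do not depend on the vertex, in all cases

$$\eta(B_j)=\theta_{u,e,f}(A_j)\quad\text{for an edge }(e,f)\text{ of }G'.$$

Likewise, $s(B_{j-1})$ has vertex $u$ and level $j-1$ or $j$, and it has arc $e$ unless $j=1$. Since images of $A_0$ depend only on $(u,f_u)$, in all cases

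$$\eta(B_{j-1})=\theta_{u,e,f'}(A_{j-1})\quad\text{for some }f'\in\Omega.$$

Consider a chosen path of $C_j$, with color $c$. If it is a single vertex, then $f'(c)=f(c)$ immediately. Otherwise, (4) forces $s(D_h)=s$ for all $h$, so $\eta(D_h)$ occurs in $\theta_{u,e,f_h}(C_j)$ for some $f_h$. Consecutive atoms in $B_{j-1},D_1,\dots,D_r,B_j$ share a variable of color $c$, which gives $f'(c)=f_1(c)=\dots=f_r(c)=f(c)$.

The $k$ paths have distinct colors, so $f'=f$. Hence $\eta(C)$ contains both random literals of $\theta_{u,e,f}(C_j)$. ∎

**Lemma 4.4.** *There is a symmetric nonsingular $2\times2$ matrix $M$ with positive rational entries, depending only on the chain, such that*

$$\mathbf P(\Gamma)=\sum_{\sigma\in\{0,1\}^{V(G')}}\ \prod_zp_z^{\sigma_z}(1-p_z)^{1-\sigma_z}\prod_{zz'\in E(G')}M(\sigma_z,\sigma_{z'}).$$

*Proof.* Let $O=\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$ be the truth table of disjunction. For $0<j<\ell$, let $P_j(a,b)$ be the probability that the disjunction of the $S_j$-literals has value $a$ in $C_j$ and value $b$ in $C_{j+1}$.

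If there is no sign conflict, $P_j=\frac12I$. Otherwise $P_j(0,0)=0$ and $P_j(0,1)=P_j(1,0)=2^{-|S_j|}$. In both cases $P_j$ is nonsingular.

Given the values of its two end literals, one copy of the chain holds with the probability recorded by the matrix

$$K=OP_1O\cdots P_{\ell-1}O.$$

This matrix is nonnegative and nonsingular. Its second column consists of the row sums of a nonnegative nonsingular matrix, so it is positive. An edge consists of two copies that share one fair bit, and contributes $M=\frac12KK^{\mathsf T}$. Given $\sigma$, different edges are independent. The formula now follows from Lemma 4.3. ∎

### 4.4 Completing the Reduction

By Lemma 4.4, with $p_z=w_z/(1+w_z)$, an algorithm for $\mathbf P(\Gamma)$ computes

$$\sum_\sigma\prod_zw_z^{\sigma_z}\prod_{zz'}M(\sigma_z,\sigma_{z'})$$

for all positive rational weights $w_z$. Negative weights are also available. Replace each negative $w_z$ by $y|w_z|$, evaluate at $y=1,\dots,|V(G')|+1$, and interpolate to $y=-1$.

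Take the subdivision from Lemma 4.1, and subdivide every edge once more to obtain $G'$. Write $M=\left(\begin{smallmatrix}a&b\\b&c\end{smallmatrix}\right)$ and $\delta=ac-b^2\ne0$. Summing out a new midpoint of weight $w$ leaves the matrix $M\,\mathrm{diag}(1,w)\,M$. For $w=-a/c$ and $w=-b^2/c^2$, this equals respectively

$$\delta\begin{pmatrix}a/c&0\\0&-1\end{pmatrix}\qquad\text{and}\qquad\frac{\delta}{c^2}\begin{pmatrix}ac+b^2&bc\\bc&0\end{pmatrix}.$$

The first matrix forces its endpoints to be equal. The second forbids both to be 1. Apart from these conditions, each contributes a nonzero constant and nonzero factors of the form $r^{\sigma_z}$ at its endpoints. We cancel the latter through the weights.

On each path that represents an edge of $G$, use the second matrix once and the first everywhere else. Multiply the weights of the original vertices by $\lambda$. Up to a known nonzero factor, we obtain $\sum_I\lambda^{|I|}$, summed over the independent sets $I$ of $G$. Taking $\lambda=1$ proves #P-hardness, and taking $\lambda=2^{N+1}$ reveals $\alpha(G)$.

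We made polynomially many calls, with $L=N^{O(1)}$ and $n=O(N^{1/k}\log N)$. Since $(n/\log n)^k=O(N)$, Fact 2.1 completes the proof of Theorem 3.3. ∎

The bound does not depend on hard evidence. Replace the probabilities $0$ and $1$ by $\varepsilon$ and $1-\varepsilon$, and interpolate in $\varepsilon$. All calls then use probabilities strictly between 0 and 1.

## 5. APPROXIMATE INFERENCE

An *estimator* for $\Gamma$ is a randomized algorithm for either of the following tasks, on inputs with $\mathbf P(\Gamma)>0$:

- return $\mathbf P(t\mid\Gamma)$ within $\pm1/4$, for a given tuple $t$;
- return $\mathbf P(\Gamma)$ within a factor of 2.

It must succeed with probability at least $2/3$.

**Theorem 5.1.** *Assume randomized ETH. There is no estimator with running time $2^{o((n/\log n)^k)}L^{O(1)}$ in either of these cases:*

1. *$\Gamma$ is guarded and sign-complete, and $k=\mathrm{sw}(\Gamma)\ge1$;*
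2. *$\Gamma$ is $E(x,y)\wedge E(y,z)\Rightarrow E(x,z)$, and $k=2$.*

An *odd subdivision* $G^*$ of $G$ replaces each edge by a path of odd length. A path of length $2r+1$ raises the independence number by exactly $r$ [19], so $\alpha(G^*)$ determines $\alpha(G)$.

We say that a database *encodes* $G^*$ if each vertex is a tuple with a designated *active* truth value, and $\Gamma$ holds exactly when the active vertices are independent. The remaining tuples are deterministic, except that we allow tuples of probability $1/2$ that $\Gamma$ forces to equal a vertex tuple.

**Lemma 5.2.** *Given a database encoding $G^*$, we can compute $\alpha(G^*)$ with bounded error, using polynomially many calls to an estimator on the same domain.*

*Proof.* Let $V=|V(G^*)|\geq 2$, and give each vertex odds $\lambda=8^V$ of being active. Up to a known factor, $\mathbf P(\Gamma)$ lies between $\lambda^{\alpha}$ and $2^V\lambda^{\alpha}$, where $\alpha=\alpha(G^*)$. A factor-2 estimate therefore determines $\alpha$.

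With marginals, fix the vertices one at a time, each to the value whose estimated probability is at least $1/2$. Take medians of repeated runs, so that all estimates are accurate with probability at least $2/3$. The resulting independent set has conditional probability at least $4^{-V}$. A non-maximum independent set has conditional probability at most $1/\lambda<4^{-V}$, so the set found is maximum. ∎

It remains to encode an odd subdivision of $G$ on a domain of size $O(N^{1/k}\log N)$.

### 5.1 Sign-Complete Constraints

Take the shortest chain of Section 4.2. None of its links is a guard. If an inner link $A_j$ were a guard, then $C_j=C_{j+1}$, and we could drop one of them. If $A_0$ were a guard, it would contain all variables of $A_1$. This contradicts Lemma 4.2 when $\ell\ge2$, and $|Z|<d$ when $\ell=1$. The case of $A_\ell$ is symmetric.

We may therefore replace each $C_j$ by its variant with all non-guard atoms positive. The result is still a shortest chain, and now $S_j=\{A_j\}$.

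Apply Section 4.3 to the subdivision from Lemma 4.1. By Lemma 4.3, $\Gamma$ becomes a conjunction of clauses $t\vee t'$. They form a subdivision of $G$ in which each edge has become a path of even length. Call a tuple active when it is false.

On each path, select one clause $t\vee t'$, and switch it off by making its guard literal true. For the same substitution, switch on the variants $t\vee\neg t'$ and $\neg t\vee t'$ by making their guard literals false. This forces $t=t'$, and contracts one edge of the path. The database now encodes an odd subdivision, which proves part 1. ∎

### 5.2 Transitivity

Let $\Omega=\mathbb F_q^2$. We use a base with no parallel or opposite arcs. Create disjoint copies of $\mathbb F_q$: sets $X_u$ and $Y_u$ for each vertex $u$, and a set $Z_e$ for each arc $e$. Let $X,Y,Z$ be their respective unions.

All tuples outside $X\times Y$, $Y\times Z$ and $X\times Z$ are absent. Call a pair in $X\times Y$ or $Y\times Z$ active if it is present, and a pair in $X\times Z$ active if it is absent. Transitivity then says that no triple in $X\times Y\times Z$ has three active pairs. Pairs are inactive unless stated otherwise.

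For an arc $e=(u,u')$ with label $(g,h)$, and for $(a,b)\in\Omega$, define a *wire* on the five constants

$$x=a\in X_u,\quad y=b\in Y_u,\quad z=a\in Z_e,\quad x'=b+g\in X_{u'},\quad y'=a+h\in Y_{u'}.$$

To install the wire, make the pairs $xy$, $yz$, $x'z$, $x'y'$ random, and make $xz$, $x'y$, $y'z$ always active. The triples $xyz$, $x'yz$, $x'y'z$ then forbid consecutive active pairs along the path

$$xy\;-\;yz\;-\;x'z\;-\;x'y'.$$

No other triple can become active, whichever wires are installed. To see this, note that a triple through $Z_e$ must take its other constants from $X_u\cup X_{u'}$ and $Y_u\cup Y_{u'}$. The combination $X_u,Y_{u'}$ is impossible, since there is no arc $(u',u)$. Each of the other three combinations contains a pair of type $yz$ or $x'z$, which identifies an installed wire. The always-active pairs in $X_u\times Z_e$, $X_{u'}\times Y_u$ and $Y_{u'}\times Z_e$ form matchings, so they determine the third constant.

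A wire thus joins $(u,(a,b))$ to $(u',(b,a)+(g,h))$ by a path of length three. This is an edge of the lift, except that the coordinates are swapped.

Now repeat the proof of Lemma 4.1 with two changes. First, replace each Beneš arc labelled $g_e$ by two arcs labelled $0$ and $g_e$. The two swaps cancel, and no parallel or opposite arcs remain. Second, join the last vertex of each Beneš base to the central vertex by one more arc labelled $0$, instead of merging them. Absorb the swap on this arc into the permutation being routed.

Install the wires along the routed paths. Each edge of $G$ becomes a path of odd length $3(4m+1)$, and the domain has size $O(qm)=O(\sqrt N\log N)$. This proves part 2. ∎

### 5.3 A Fractional Exponent

Outside our two classes, the exponent need not be an integer. Let $\Gamma_{3/2}$ be the conjunction of

$$B(x,y)\wedge B(x',y')\Rightarrow F(x,y,x',y'),$$

$$B(x,y)\wedge B(x,y')\wedge B(x',y)\wedge B(x',y')\wedge B(x,v)\wedge B(u,y)\Rightarrow B(x',v)\vee B(u,y').$$

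**Proposition 5.3.** *$\mathbf P(\Gamma_{3/2})$ can be computed in time $2^{O(n^{3/2}\log n)}L^{O(1)}$. Under randomized ETH, it has no estimator with running time $2^{o(n^{3/2})}L^{O(1)}$.*

*Proof.* View $B$ as a 0/1 matrix. The second clause says that, for every all-ones $2\times2$ submatrix, row $x$ is contained in row $x'$ or column $y$ is contained in column $y'$. We may swap $x,x'$ and $y,y'$ independently, so the two rows are equal or the two columns are equal.

After deleting duplicate rows and columns, no such submatrix remains, so there are $O(n^{3/2})$ ones [14]. We can therefore enumerate all admissible $B$ in time $2^{O(n^{3/2}\log n)}$. Given $B$, the probability of the first clause is a product of probabilities of $F$-tuples.

For the lower bound, take the incidence matrix of the $q^2$ points and $q^2$ non-vertical lines of $\mathbb F_q^2$, with $N\le q^3=O(N)$. Two points lie on at most one line, so every subset of its $q^3$ ones satisfies the second clause. Use $N$ of them as the vertices of $G$, active when present, and make the other $B$-tuples absent. Make $F$ false exactly on pairs that form an edge. This encodes $G$ with $n=O(N^{2/3})$, and Lemma 5.2 applies. ∎

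### 5.4 Discussion

Table 1 collects the bounds.

| Constraint | Exact algorithm | Time excluded | Excluded for |
|---|---|---|---|
| Guarded or self-join-free, width $k\ge1$ | $2^{O(n^k)}$ | $2^{o((n/\log n)^k)}$ | exact inference |
| Sign-complete, width $k\ge1$ | $2^{O(n^k)}$ | $2^{o((n/\log n)^k)}$ | estimators |
| Transitivity | $2^{O(n^2)}$ | $2^{o((n/\log n)^2)}$ | estimators |
| $\Gamma_{3/2}$ | $2^{O(n^{3/2}\log n)}$ | $2^{o(n^{3/2})}$ | estimators |

Table 1: Running times, omitting factors $L^{O(1)}$. Lower bounds assume ETH for exact inference and randomized ETH for estimators.

The third row settles, in the worst case, the suggestion in [9] to handle transitivity by partitioning. Suppose we could always find, in polynomial time, $O(n^{2-\varepsilon})$ tuples whose values leave a problem solvable in polynomial time. Enumerating these values would contradict Theorem 5.1. The theorem also covers every choice of proposal distribution, since it assumes nothing about how the estimator works.

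We do not claim an approximation lower bound for all constraints in Theorem 3.3, and there is reason to doubt that one holds with the same exponent. With $S$ deterministic and the other probabilities equal to $1/2$, evaluating $R(\mathbf x)\vee S(\mathbf x,\mathbf y)\vee T(\mathbf y)$ amounts to counting independent sets in a bipartite graph on $2n^k$ vertices. The recent algorithm of Liu and Yin [17] approximates this count in time $\exp(\widetilde O(n^{k/3}))$.

## 6. CONCLUSION

For guarded and self-join-free constraints, and under ETH, the sampling width is the optimal exponent of exact inference. It is attained by alternating branching with independence and inclusion/exclusion, and it can be far below the arity of the relations that SlimShot samples. For sign-complete constraints and for transitivity, under randomized ETH, approximation does not lower the exponent.

The results have three limitations. The upper and lower bounds differ by logarithmic factors in the exponent. The lower bound for guarded constraints needs weights that vary between groundings of a rule. The approximation bounds use probabilities exponentially close to 0 or 1. It remains open to determine the exponent for all unions of conjunctive queries, and the exponent of approximate inference when signs cannot be chosen freely.

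## 7. REFERENCES

[1] P. Beame, J. Li, S. Roy, and D. Suciu. Lower bounds for exact model counting and applications in probabilistic databases. In *UAI*, 2013.

[2] V. E. Beneš. Permutation groups, complexes, and rearrangeable connecting networks. *Bell System Technical Journal*, 43, 1964.

[3] R. Curticapean, S. Döring, D. Neuen, and J. Wang. Can you link up with treewidth? arXiv:2410.02606.

[4] N. Dalvi and D. Suciu. Efficient query evaluation on probabilistic databases. *VLDB J.*, 16(4), 2007.

[5] N. Dalvi and D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. *J. ACM*, 59(6), 2012.

[6] A. Darwiche. Recursive conditioning. *Artif. Intell.*, 126, 2001.

[7] R. E. Gomory and T. C. Hu. Multi-terminal network flows. *J. SIAM*, 9(4), 1961.

[8] C. Greenhill. The complexity of counting colourings and independent sets in sparse graphs and hypergraphs. *Computational Complexity*, 9, 2000.

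[9] E. Gribkoff and D. Suciu. SlimShot: Probabilistic inference for web-scale knowledge bases. Technical report, University of Washington, 2015.

[10] E. Gribkoff, G. Van den Broeck, and D. Suciu. Understanding the complexity of lifted inference and asymmetric weighted model counting. In *UAI*, 2014.

[11] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 63(4), 2001.

[12] M. Jaeger. Lower complexity bounds for lifted inference. arXiv:1204.3255.

[13] D. S. Johnson and M. Szegedy. What are the least tractable instances of max independent set? In *SODA*, 1999.

[14] T. Kővári, V. T. Sós, and P. Turán. On a problem of K. Zarankiewicz. *Colloq. Math.*, 3, 1954.

[15] Ł. Kowalik and A. Socała. Tight lower bounds for list edge coloring. arXiv:1804.02537.

[16] F. T. Leighton. *Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes*. Morgan Kaufmann, 1992.

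[17] J. Liu and Y. Yin. Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.

[18] A. Polishchuk and D. A. Spielman. Nearly-linear size holographic proofs. In *STOC*, 1994.

[19] S. Poljak. A note on stable sets and colorings of graphs. *Comment. Math. Univ. Carolinae*, 15, 1974.

[20] N. Taghipour, J. Davis, and H. Blockeel. First-order decomposition trees. In *NIPS*, 2013.
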